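# The Cost of a Third Type: Minimax and Adaptive Rates for Moment Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A moment tree estimates the parameter of a latent type on a region that contains only that type, and it recognizes such a region by the fit of the moment conditions. We determine the cost of having to find the region. We assume a fixed number $r$ of splitting variables, separated parameters, a pure region of fixed size for each type, regular moments, and that mixing violates the moment conditions to first order at each point. With at most two types and continuous mixture weights, the parameters are uniformly estimable at the rate $n^{-1/2}$. With any bounded number of types and weights of Hölder smoothness $s$, they are estimable at the rate $n^{-2s/(4s+r)}$. A linear instrumental variables model with three types shows that this rate cannot be improved. One estimator and one uniformly valid confidence set attain both rates without knowing $s$ or the number of types. Adaptation costs no logarithmic factor, because disagreement between leaves selects the resolution at which each leaf is tested. On a fixed partition, confidence sets that judge each leaf only by its own data must lose an iterated logarithm.

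Keywords: GMM; Classification Trees; Finite Mixtures; Minimax Rates; Adaptive Inference

## 1 Introduction

Applied researchers often report a structural parameter for a subgroup and defend the choice of subgroup by showing that the model fits there. Asher, Nekipelov, Novosad, and Ryan (2016), henceforth ANNR, turn this practice into an estimator. Their population is a finite mixture of types, each obeying the same moment model with its own parameter. The mixture weights depend on covariates $Z\in[0,1]^r$, and each type has a *pure region* where its weight is one. A tree searches for leaves in which the moment conditions can be solved and estimates the parameters there.

ANNR prove consistency at a fixed distribution and obtain the rate of a uniformly consistent first-step estimator of the conditional moments. They argue that the search can be ignored when computing standard errors. We ask how far these conclusions can be strengthened if they must hold uniformly over the model.

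A simple example shows the difficulty. In a regression with one endogenous regressor and two instruments, let type $k$ have effect $\theta_k$ and first stage $b_k(z)\in\mathbb R^2$. The conditional moment is

$$\sum_k \pi_k(z)\,(\theta_k-\theta)\,b_k(z). \tag{1.1}$$

Adding a few units of type 2 to a leaf of type 1 both shifts the estimate and violates the overidentifying restriction. Units of type 3 can shift the estimate in the same direction while violating the restriction in the opposite direction. If these two contaminants alternate across the leaf, their violations cancel and their biases add. The model then fails almost everywhere that it is contaminated, yet it fits the leaf as a whole.

We show that this mechanism determines the attainable rate. Suppose the parameters are separated, the pure regions have a fixed size, the moments are regular, and mixing violates the moment conditions to first order at each point (Assumptions 1–3). Our upper bounds hold for all such models. Our lower bounds hold in the instrumental variables model (1.1), provided the constants defining the class are not too restrictive. Together they give the following rates.

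| Types | Mixture weights | Minimax rate |
|---|---|---|
| At most two | Continuous | $n^{-1/2}$ |
| Three or more allowed | Hölder ball of order $s$ | $n^{-2s/(4s+r)}$ |
| Three or more allowed | Infinitely differentiable, no bound on derivatives | No uniformly consistent estimator |

The second rate is faster than $(\log n/n)^{s/(2s+r)}$, the best uniform rate for estimating an $s$-smooth regression function (Stone, 1982), but it is slower than the parametric rate. Our estimator is also root-$n$ consistent at every fixed distribution. The lower bounds therefore do not contradict ANNR's pointwise theorems. They show what a pointwise analysis conceals.

The exponent $2s/(4s+r)$ is familiar from nonparametric specification testing (Ingster, 1987; Guerre and Lavergne, 2002). There, not knowing $s$ costs a power of $\log\log n$ (Spokoiny, 1996; Horowitz and Spokoiny, 2001). Here it costs nothing, even for confidence sets. A contaminated leaf does harm only if its estimate differs from that of a pure leaf. That difference is observed, and it tells us how finely to look for the contamination. We also prove that the iterated logarithm returns if leaves are judged in isolation.

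Our setting touches several literatures. Athey, Tibshirani, and Wager (2019) study forests for moment models whose parameter varies smoothly with the covariates. Cattaneo, Klusowski, and Tian (2022) give lower bounds for particular partitioning algorithms, whereas our minimax bounds cover all estimators. Henry, Kitamura, and Salanié (2014) study identification of mixtures with covariate-dependent weights. Andrews (1999) selects valid moments by their fit, and Hahn, Newey, and Smith (2014) and Qian (2026) test moment models for omitted heterogeneity. To our knowledge, none of this work gives minimax rates for the parameters of the types.

We borrow several tools. Random perturbations, and the use of cell averages at every order of smoothness, go back to Ingster (1987); see also Arias-Castro, Pelletier, and Saligrama (2018). Mixing over scales is Spokoiny's (1996) argument. Guerre and Lavergne (2005) penalize departures from a baseline bandwidth, and Birgé (2006) builds estimators from pairwise tests. Our contributions are the transition between two and three types, the construction behind it, and the use of disagreement between leaves to remove the cost of adaptation.

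Section 2 describes the estimator and Section 3 gives the model and preliminary results. Section 4 derives convergence rates, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 The Estimator

We observe $2n$ independent copies of $(Y,Z)$. The vector $Z\in[0,1]^r$ contains the splitting variables, and $Y$ contains everything else, including instruments. The moment function $\rho(Y,\theta)$ takes values in $\mathbb R^q$, and $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^p$. We write $|\cdot|$ for the Euclidean norm.

The tree is fixed in advance. Its leaves are the $g^r$ cubes of side $1/g$ that tile $[0,1]^r$. The integer $g$, and the constants $\delta$ and $c_\alpha$ below, are specified in Section 3. None of them depends on $n$. We treat cubes as closed, since their boundaries will have probability zero.

On the first half of the sample we compute a GMM estimate in each leaf $L$:

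$$\hat\theta_L\in\arg\min_{\theta\in\Theta}|\hat M_L(\theta)|,\qquad \hat M_L(\theta)=\frac1n\sum_{i\le n}\rho(Y_i,\theta)\mathbf 1\{Z_i\in L\}.$$

On the second half we check the fit. At *level* $j\ge0$, divide $L$ into $N_j=2^{jr}$ congruent cubes, called *cells*, and compute

$$T_j(L)=\frac{N_j}{n(n-1)}\sum_{\substack{i,i'>n\\ i\ne i'}}\rho(Y_i,\hat\theta_L)'\rho(Y_{i'},\hat\theta_L)\,\mathbf 1\{Z_i,Z_{i'}\text{ lie in the same cell of }L\}.$$

In a pure leaf this statistic has order at most $\sigma_j=\sqrt{N_j}/n$.

For two leaves $L$ and $L'$, let $j(L,L')$ be the largest $j\ge0$ with $\sigma_j\le|\hat\theta_L-\hat\theta_{L'}|^2$, or zero if there is none. This is the finest level at which an error as large as their disagreement stands above the noise. The *score* of $L$ is

$$S(L)=\max_{L'}\ \max_{0\le j\le j(L,L')}\ \frac{\max\{T_j(L),0\}}{\sigma_j\,\{1+j(L,L')-j\}}. \tag{2.1}$$

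Call $L$ *admissible* if $S(L)\le\sqrt n$. We keep an admissible leaf if it has the lowest score among the leaves whose estimates lie within $\delta/2$ of its own, breaking ties by a fixed order. The estimator $\hat\Theta$ is the set of estimates from the kept leaves, or a fixed point of $\Theta$ if none is kept. We set $\hat K=\#\hat\Theta$. For $\alpha\in(0,1)$, the confidence set is

$$\hat C_\alpha=\bigcup_{L:\,S(L)\le c_\alpha}\big\{\theta\in\Theta:|\theta-\hat\theta_L|\le c_\alpha/\sqrt n\big\}. \tag{2.2}$$

## 3 Econometric Theory

### 3.1 Moment models with pure regions

Given $Z=z$, the law of $Y$ is $\sum_{k=1}^K\pi_k(z)P_k(\cdot\mid z)$, with measurable weights $\pi_k$. Define

$$m_k(z,\theta)=\int\rho(y,\theta)P_k(dy\mid z),\qquad m(z,\theta)=\sum_k\pi_k(z)m_k(z,\theta).$$

Type $k$ satisfies $m_k(z,\theta_k)=0$ for all $z$. The target is the set $\Theta^*=\{\theta_1,\dots,\theta_K\}$. We fix known constants $\delta,\ell\in(0,1]$ and $\Lambda\ge1$.

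**ASSUMPTION 1.** *For $k\ne l$, $|\theta_k-\theta_l|\ge\delta$. For each $k$, $\pi_k=1$ on some cube of side $\ell$.*

This is ANNR's structure with a lower bound on the size of the pure regions, whose locations are unknown. It implies $K\le\ell^{-r}$.

**ASSUMPTION 2.** *(i) $Z$ has a density $f$ with $1/\Lambda\le f\le\Lambda$, and $\operatorname{diam}\Theta\le\Lambda$.*

*(ii) $|\rho|\le\Lambda$, and $\rho$ is $\Lambda$-Lipschitz in $\theta$.*

*(iii) For all $k,z,z',\theta$,*

$$|m_k(z,\theta)|\ge|\theta-\theta_k|/\Lambda,\qquad |m_k(z,\theta)-m_k(z',\theta)|\le\Lambda|z-z'|\,|\theta-\theta_k|.$$

Part (iii) is a rank condition together with Lipschitz dependence on $z$. In (1.1) it says that each first stage is Lipschitz and bounded away from zero.

ANNR's labeling rule rests on the premise that the conditional moments have no solution where types are mixed. We impose a quantitative version. Let

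$$a(z,\theta)=\sum_k\pi_k(z)|\theta-\theta_k|.$$

**ASSUMPTION 3.** *For all $z$ and $\theta$, $|m(z,\theta)|\ge a(z,\theta)/\Lambda$.*

This condition typically requires overidentification. Assumption 2(ii) already gives $|m|\le\Lambda a$, so Assumption 3 makes the violation as large in order as it can be. Our lower bounds are therefore not caused by weak identification.

We take $g=\lceil\max\{2/\ell,\,4\Lambda^2\sqrt r\}\rceil$. Each pure cube then contains a leaf, and we fix one such leaf $L_k$ for each $k$.

Write $\Delta(\theta)=\min_k|\theta-\theta_k|$, so that $\Delta(\theta)\le a(z,\theta)$. We measure estimation error by the Hausdorff distance $d_H(\hat\Theta,\Theta^*)$. We measure the size of a confidence set $\hat C$ by $R(\hat C)=\sup_{\theta\in\hat C}\Delta(\theta)$, with $R(\emptyset)=0$.

Positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on $(p,q,r,\Lambda,\delta,\ell)$. We take $n\ge2$, and $E_1$ and $P_1$ denote conditioning on the first half of the sample.

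### 3.2 Scores of pure and contaminated leaves

For a cell $A$, let $M_A(\theta)=E[\rho(Y,\theta)\mathbf 1\{Z\in A\}]$. Let $\bar m_A$, $\bar\pi_k$ and $\bar a$ be the means of $m(Z,\theta)$, $\pi_k(Z)$ and $a(Z,\theta)$ given $Z\in A$. Since $\operatorname{diam}A\le1/(4\Lambda^2)$, Assumption 2(iii) gives

$$\Big|\bar m_A-\sum_k\bar\pi_k\,m_k(z,\theta)\Big|\le\frac{\bar a}{4\Lambda}\qquad\text{for every }z\in A. \tag{3.1}$$

The population criterion at level $j$ is

$$Q_j(L,\theta)=N_j\sum_A|M_A(\theta)|^2,$$

where the sum runs over the cells of $L$ at that level.

**LEMMA 1.** *Under Assumption 2, $E_1T_j(L)=Q_j(L,\hat\theta_L)$ and*

$$\operatorname{Var}_1T_j(L)\le C\{Q_j(L,\hat\theta_L)/n+\sigma_j^2\}.$$

Proof: Given the first half, $T_j(L)$ is a U-statistic of order two with the stated mean. Each cell has $P(Z\in A)\le\Lambda/N_j$. The second moment of the kernel is therefore at most

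$$\zeta_2=N_j^2\Lambda^4\sum_AP(Z\in A)^2\le\Lambda^6N_j.$$

The second moment of its conditional expectation given one argument is at most

$$\zeta_1=N_j^2\Lambda^2\sum_A|M_A(\hat\theta_L)|^2P(Z\in A)\le\Lambda^3Q_j(L,\hat\theta_L).$$

Hoeffding's variance formula bounds the variance by $4\zeta_1/n+4\zeta_2/n^2$. *Q.E.D.*

Define $\eta=\sqrt n\max_k|\hat\theta_{L_k}-\theta_k|$ and $S^*=\max_kS(L_k)$. The next lemma shows that pure leaves have bounded scores, although the score may search over a number of levels that grows with $n$.

**LEMMA 2.** *Under Assumptions 1 and 2, $E\eta^4\le C$ and $E_1(S^*)^2\le C(1+\eta^4)$.*

Proof: Let $L=L_k$. By (3.1) and the rank condition, $|M_L(\theta)|\ge c|\theta-\theta_k|$. Also $M_L(\theta_k)=0$ and $|\hat M_L(\hat\theta_L)|\le|\hat M_L(\theta_k)|$. Hence

$$c|\hat\theta_L-\theta_k|\le2\sup_\theta|\hat M_L(\theta)-M_L(\theta)|.$$

The summands are bounded and Lipschitz in $\theta$, so their class has polynomial uniform covering numbers. For a bounded class with a finite uniform entropy integral, every moment of the supremum of the empirical process is bounded uniformly in $n$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). This proves the first claim.

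On $L$ we have $|m(z,\hat\theta_L)|\le\Lambda\eta/\sqrt n$, so $Q_j(L,\hat\theta_L)\le C\eta^2/n$. Since $\sigma_j\ge1/n$, Lemma 1 gives $E_1T_j(L)^2\le C(1+\eta^4)\sigma_j^2$. The levels $j(L,L')$ depend only on the first half. Replacing the maxima in (2.1) by sums,

$$E_1S(L)^2\le\sum_{L'}\sum_{j=0}^{j(L,L')}\frac{C(1+\eta^4)}{\{1+j(L,L')-j\}^2}\le C(1+\eta^4).$$

Summing over $k$ proves the second claim. *Q.E.D.*

We say that level $j$ *exposes errors above $t$*, with constant $\kappa>0$, if

$$Q_j(L,\theta)\ge\kappa\Delta(\theta)^2\quad\text{for every leaf }L\text{ and every }\theta\text{ with }\Delta(\theta)\ge t.$$

Write $\Delta_L=\Delta(\hat\theta_L)$.

**LEMMA 3.** *Let Assumptions 1 and 2 hold, and let level $j$ expose errors above $t$ with constant $\kappa$. Put*

$$\tau=\max\{t,\ 2\sqrt{\sigma_j},\ 2\eta/\sqrt n\},\qquad x=\Delta_L^2/\sigma_j.$$

*On the event $\Delta_L\ge\tau$,*

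$$P_1\{S(L)<c_1x^{2/3}\}\le C/x,$$

*where $c_1>0$ and $C$ may also depend on $\kappa$.*

Proof: Let $\theta_k$ be nearest to $\hat\theta_L$. Because $\Delta_L\ge2\eta/\sqrt n$,

$$\Delta_L/2\le|\hat\theta_L-\hat\theta_{L_k}|\le3\Delta_L/2.$$

The left inequality and $x\ge4$ give $j\le j(L,L_k)$, so level $j$ enters the score. The right inequality gives $2^{r\{j(L,L_k)-j\}/2}\le9x/4$. It follows that

$$1+j(L,L_k)-j\le1+2\log_2(9x/4)\le Cx^{1/3}.$$

Let $Q=Q_j(L,\hat\theta_L)$, so that $Q\ge\kappa x\sigma_j$. By Lemma 1 and Chebyshev's inequality,

$$P_1\{T_j(L)<Q/2\}\le C\Big(\frac1{nQ}+\frac{\sigma_j^2}{Q^2}\Big)\le\frac Cx.$$

Outside this event, $S(L)\ge\kappa x/(2Cx^{1/3})$. *Q.E.D.*

## 4 Convergence Rates

Lemma 2 gives a constant $C_0$, depending only on $(p,q,r,\Lambda,\delta,\ell)$, with $E\max\{S^*,\eta\}^2\le C_0$. We set $c_\alpha=\sqrt{C_0/\alpha}$.

Our first theorem shows that the procedure does as well as any level that exposes errors, without being told which level that is. Its coverage statement requires neither smooth weights nor Assumption 3.

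**THEOREM 1.** *Under Assumptions 1 and 2, $P(\Theta^*\subset\hat C_\alpha)\ge1-\alpha$.*

*Suppose also that level $j$ exposes errors above $t$ and level $j_0$ exposes errors above $\delta/8$, both with constant $\kappa$. Then $P(\hat K\ne K)\le C/n$ and*

$$E\,d_H(\hat\Theta,\Theta^*)^2+E\,R(\hat C_\alpha)^2\le C(t^2+\sigma_j),$$

*where $C$ may also depend on $\kappa$, $j_0$ and $\alpha$.*

Proof: If $\max\{S^*,\eta\}\le c_\alpha$, then $\Theta^*\subset\hat C_\alpha$. Markov's inequality gives the coverage statement.

Let $G$ be the event on which $\eta/\sqrt n\le\delta/16$, $S^*\le\sqrt n$, and no leaf with $\Delta_L>\delta/8$ is admissible. By Lemma 2, the first two conditions fail with probability at most $C/n$.

For the third condition, suppose the first holds and $\Delta_L>\delta/8$. Apply Lemma 3 at level $j_0$, where $x\ge cn$. Once $n$ exceeds a constant, we have $\Delta_L\ge2\sqrt{\sigma_{j_0}}$ and $c_1x^{2/3}>\sqrt n$, so $L$ is admissible with conditional probability at most $C/n$. Enlarging $C$ to cover small $n$ gives $P(G^c)\le C/n$.

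On $G$, the admissible leaves form $K$ groups. The estimates in group $k$ lie within $\delta/8$ of $\theta_k$, and the group contains $L_k$. Estimates in the same group are within $\delta/4$ of each other, while estimates in different groups are at least $3\delta/4$ apart. Exactly one leaf is therefore kept from each group, and its score is at most $S^*$. Thus, on $G$, we have $\hat K=K$ and

$$d_H(\hat\Theta,\Theta^*)^2\le\sum_L\Delta_L^2\,\mathbf 1\{S(L)\le S^*\}.$$

Now take $\tau$ and $x$ as in Lemma 3 at level $j$. If $\Delta_L<\tau$, the summand is at most $\tau^2$. Otherwise, Lemmas 2 and 3 give

$$P_1\{S(L)\le S^*\}\le P_1\{S(L)<c_1x^{2/3}\}+P_1\{S^*\ge c_1x^{2/3}\}\le\frac{C(1+\eta^4)}x.$$

Since $\Delta_L^2=x\sigma_j$, each summand has expectation at most $E\tau^2+C\sigma_j\le C(t^2+\sigma_j)$. The event $G^c$ contributes at most $\Lambda^2C/n\le C\sigma_j$.

For the confidence set,

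$$R(\hat C_\alpha)^2\le\frac{2c_\alpha^2}n+2\sum_L\Delta_L^2\,\mathbf 1\{S(L)\le c_\alpha\}.$$

If $\Delta_L<\tau$ or $c_1x^{2/3}\le c_\alpha$, then $\Delta_L^2\le\tau^2+C\sigma_j$. In the remaining case, Lemma 3 gives $\Delta_L^2P_1\{S(L)\le c_\alpha\}\le C\sigma_j$. Taking expectations completes the proof. *Q.E.D.*

It remains to find levels that expose errors. For $s>0$, let $\mathcal H(s,H)$ consist of the functions on $[0,1]^r$ with two properties. Their partial derivatives up to order $d=\lceil s\rceil-1$ are bounded by $H$, and those of order $d$ are Hölder continuous with exponent $s-d$ and constant $H$.

**THEOREM 2.** *Let Assumptions 1–3 hold, and put $\mathcal R_n=E\,d_H(\hat\Theta,\Theta^*)^2+E\,R(\hat C_\alpha)^2$. Constants may depend on $\alpha$.*

*(a) If $K\le2$ and the weights are continuous, then $\mathcal R_n\le C/n$.*

*(b) Fix $0<s_1\le s_2$ and $H$. If all weights belong to $\mathcal H(s,H)$ for some $s\in[s_1,s_2]$, then*

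$$\mathcal R_n\le Cn^{-4s/(4s+r)},$$

*where $C$ may also depend on $(s_1,s_2,H)$.*

*(c) At every fixed distribution, $\mathcal R_n=O(1/n)$.*

*The same procedure is used in all three cases, and in each $P(\hat K\ne K)=O(1/n)$.*

Proof: Fix a leaf $L$ and a value $\theta$, and write $\Delta=\Delta(\theta)$. Every cell at level $j$ has probability at least $1/(\Lambda g^rN_j)$. Consequently, if a fraction $\phi$ of these cells satisfy $|\bar m_A|\ge\Delta/(2\Lambda)$, then

$$Q_j(L,\theta)\ge\phi\,\kappa_0\Delta^2,\qquad\kappa_0=1/(4\Lambda^4g^{2r}). \tag{4.1}$$

(a) Take $A=L$. The weight vector is determined by $\pi_1$, so the intermediate value theorem gives a point $z\in L$ with $\pi(z)=\bar\pi$. At this point $\sum_k\bar\pi_km_k(z,\theta)=m(z,\theta)$ and $a(z,\theta)=\bar a$. By (3.1) and Assumption 3,

$$|\bar m_L|\ge\frac{\bar a}\Lambda-\frac{\bar a}{4\Lambda}\ge\frac\Delta{2\Lambda}.$$

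Level zero thus exposes all errors. Apply Theorem 1 with $j=j_0=0$ and $t=0$.

(b) Let $j\ge j_1$, with $j_1$ to be chosen. Group the cells at level $j$ into *blocks*, namely the cells at level $j-j_1$. A block $B$ has side $u\le2^{j_1-j}$. Let $z^*$ maximize $a(\cdot,\theta)$ over $B$, write $a^*$ for the maximum, and let $A\subset B$ be a cell containing $z^*$.

Let $\theta_k$ be nearest to $\theta$. For $l\ne k$ we have $|\theta-\theta_l|\ge\delta/2$, and hence $0\le\pi_l\le2a^*/\delta$ on $B$. A Taylor polynomial $p_l$ of degree $d$ approximates $\pi_l$ on $B$ to within $CHu^s$. It follows that $\sup_B|p_l|\le C(a^*+Hu^s)$.

By equivalence of norms on polynomials of bounded degree, the Lipschitz constant of $p_l$ on $B$ is at most $Cu^{-1}\sup_B|p_l|$. The cell $A$ has side $2^{-j_1}u$. Therefore

$$|\pi_l(z)-\pi_l(z^*)|\le C(2^{-j_1}a^*+Hu^s)\qquad\text{for }z\in A.$$

The weights sum to one and $K\le\ell^{-r}$, so the same bound holds, with a larger $C$, for $\sum_{l=1}^K|\bar\pi_l-\pi_l(z^*)|$. Combining this with (3.1), $|m_l|\le\Lambda$ and $\bar a\le a^*$ gives

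$$|\bar m_A-m(z^*,\theta)|\le\frac{a^*}{4\Lambda}+C\big(2^{-j_1}a^*+H2^{(j_1-j)s}\big).$$

Choose $j_1$ so that $C2^{-j_1}\le1/(8\Lambda)$, and put $D_0=8\Lambda CH2^{j_1s_2}$. If $\Delta\ge D_02^{-js}$, the right side is at most $a^*/(2\Lambda)$, because $\Delta\le a^*$. Assumption 3 then gives

$$|\bar m_A|\ge a^*/(2\Lambda)\ge\Delta/(2\Lambda).$$

Every block contains such a cell. By (4.1), each level $j\ge j_1$ exposes errors above $D_02^{-js}$, with constant $2^{-j_1r}\kappa_0$. Take $j_0$ to be the first level $j\ge j_1$ with $D_02^{-js_1}\le\delta/8$. Theorem 1 yields

$$\mathcal R_n\le C\min_{j\ge j_1}\big\{2^{-2js}+2^{jr/2}/n\big\}.$$

The choice $2^j\asymp n^{2/(4s+r)}$ proves the claim.

(c) The quantity $g^rQ_j(L,\theta)$ is the squared $L_2(L)$ norm of the projection of $m(\cdot,\theta)f$ onto functions that are constant on cells. Hence $Q_j$ increases to $Q_\infty=g^{-r}\int_L|mf|^2$. All these functions are continuous in $\theta$, so Dini's theorem makes the convergence uniform on $\Theta$.

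If $Q_\infty(L,\cdot)$ has no zero, then $Q_j(L,\cdot)$ is bounded away from zero for large $j$. If it has a zero, Assumption 3 implies that $\pi_k=1$ almost everywhere on $L$ for some $k$. In that case (3.1) and (4.1) give $Q_j\ge Q_0\ge\kappa_0\Delta^2$.

There are finitely many leaves and $\Delta\le\Lambda$. Some level, depending on the distribution, therefore exposes all errors. Apply Theorem 1 with $t=0$. *Q.E.D.*

Part (a) works because the weights of two types lie on a line segment, where every connected set is convex. With three types, the average weights in a leaf need not occur at any point of it. The next section exploits this.

## 5 Lower Bounds

### 5.1 An instrumental variables model with three types

Let $Y=(U,D,W)$ with $W\in\mathbb R^2$, and take

$$\rho(Y,\theta)=W(U-\theta D),\qquad\Theta=[-1,1]. \tag{5.1}$$

Let $\nu$ be a law under which $U,D,W_1,W_2$ are independent, have mean zero and variance one, and are bounded by two. They may be binary or continuous. Put $\beta=1/100$. For $v,b\in\mathbb R^2$ of norm at most two, let $P_{v,b}$ have density

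$$1+\beta\,w'(uv+db)$$

with respect to $\nu$. This density lies in $[1/2,3/2]$ and is affine in $(v,b)$.

We take $Z$ to be uniform and give type $k$ the law $P_{\theta_kb_k(z),\,b_k(z)}$. For that type, $E[U-\theta_kD\mid W,Z]=0$ and

$$m_k(z,\theta)=\beta(\theta_k-\theta)b_k(z).$$

We construct two hypotheses, $\omega\in\{0,1\}$, with

$$\theta_1=\omega\varepsilon,\qquad\theta_2=1,\qquad\theta_3=-1.$$

Under both, one region will appear to have parameter $0$ and another will appear to have parameter $\varepsilon$. The hypotheses disagree about which region is pure.

*Alternating contaminants.* Fix a smooth function $\psi$ that equals one on $[-\frac12,\frac12]^r$ and is supported in $(-1,1)^r$. Fix also a smooth nonnegative function $\chi$ on $\mathbb R$ that has period one, integrates to one over a period, and vanishes on $[\frac12,1]$. For $h\in(0,1]$ and independent uniform variables $\xi_i\in[0,1]$, $i\in\mathbb Z^r$, put

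$$\varphi(z)=\sum_i\xi_i\,\psi(z/h-i),\qquad\chi_2=\chi(\varphi),\qquad\chi_3=\chi(\varphi+\tfrac12).$$

At every $z$, some $\xi_i$ has coefficient one, so $\varphi(z)$ is uniform modulo one. Hence

$$E_\xi\chi_2(z)=E_\xi\chi_3(z)=1,\qquad\chi_2\chi_3\equiv0. \tag{5.2}$$

*Average contamination.* Cut the cube into nine slabs of equal width along $z_1$. Let $\gamma_i(z)$ be a fixed smooth nondecreasing function of $z_1$ that equals zero on the slabs before slab $i$ and one on the slabs after it. Define

$$(p_2,p_3)=\begin{cases}(1-\gamma_2,\ \ 1-\gamma_2+\gamma_4/2),&\omega=0,\\ (\gamma_2-\gamma_4,\ \ \gamma_2-\gamma_4/2),&\omega=1.\end{cases}$$

Both functions are nonnegative, and $p_2=0$ on slabs 5–9. Put

$$\lambda_2=\frac{\varepsilon p_2}{1-\theta_1},\qquad\lambda_3=\frac{\varepsilon p_3}{1+\theta_1}.$$

*Weights.* Set

$$\pi^\circ=(1-\lambda_2\chi_2-\lambda_3\chi_3,\ \lambda_2\chi_2,\ \lambda_3\chi_3),\qquad \pi=(1-\gamma_6)\,\pi^\circ+\gamma_6\,(0,\,1-\gamma_8,\,\gamma_8).$$

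*First stages.* Let $e_1,e_2$ be the coordinate vectors of $\mathbb R^2$. Let $b_2$ be a fixed smooth unit vector field, depending only on $z_1$, that equals $e_2$ on slabs 1–4 and $-e_2$ on slabs 6–9. Let

$$b_3=e_2+\zeta e_1,\qquad\zeta=(2\omega-1)(1-\gamma_7)+\gamma_7,\qquad b_1=\frac{e_1-\lambda_2b_2-\lambda_3b_3}{1-\lambda_2-\lambda_3}.$$

The first stages do not depend on $\xi$ or $h$. Denote the resulting distribution of $(Y,Z)$ by $P^{\omega,\xi}$.

**LEMMA 4.** *There are absolute constants $\varepsilon_0,\Lambda_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

*(i) Every $P^{\omega,\xi}$ satisfies Assumptions 1–3 with $(\Lambda,\delta,\ell)=(\Lambda_0,\frac12,\frac19)$ and has infinitely differentiable weights. If $\varepsilon\le h^s$ and $s\le s_2$, the weights lie in $\mathcal H(s,H_0)$, where $H_0$ depends only on $r$ and $s_2$.*

*(ii) With respect to $\nu\otimes dz$, the density of $P^{\omega,\xi}$ is $\bar p+q_{\omega,\xi}$, where $\bar p\ge\frac12$, $|q_{\omega,\xi}|\le C\varepsilon$, and $E_\xi q_{\omega,\xi}=0$ pointwise. The density $\bar p$ does not depend on $\omega$. On slab 3 it equals the density of $P_{0,e_1}$.*

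Proof: (i) Take $\varepsilon_0\le\frac12$ small enough that $\pi_1^\circ\ge0$ and $|b_1-e_1|\le\frac1{10}$. Type 1 is pure on slab 3 if $\omega=0$ and on slab 1 if $\omega=1$. Types 2 and 3 are pure on slabs 7 and 9. This gives Assumption 1. The first stages have norms in $[\frac12,2]$ and bounded Lipschitz constants, which gives Assumption 2.

For Assumption 3, put $c_k=\pi_k(z)(\theta_k-\theta)$, so that $c_2\ge0\ge c_3$ and $a=\sum_k|c_k|$. Let $x=c_1e_1+c_2b_2+c_3b_3$. There are three cases.

- On slabs 1–4, $b_2=e_2$, and $c_2c_3=0$ by (5.2).
- On slab 5, $c_2=0$.
- On slabs 6–9, $b_2=-e_2$.

In each case $x_1=c_1+\zeta c_3$ and $|x_2|=|c_2|+|c_3|$. Since $|\zeta|\le1$, we obtain $a\le|x_1|+2|x_2|\le\sqrt5\,|x|$. Therefore

$$|m(z,\theta)|/\beta=|x+c_1(b_1-e_1)|\ge\Big(\frac1{\sqrt5}-\frac1{10}\Big)a\ge\frac a3.$$

Finally, derivatives of order $i$ of $\chi_2$ and $\chi_3$ are bounded by $C_ih^{-i}$, uniformly in $\xi$. Each weight is a fixed smooth function plus a term whose derivatives of order $i\le d+1$ are at most $Ch^{s-i}$. A derivative of order $d$ of that term changes between $z$ and $z'$ by at most

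$$Ch^{s-d}\min\{1,|z-z'|/h\}\le C|z-z'|^{s-d}.$$

This gives the Hölder bound.

(ii) The conditional law of $Y$ is $P_{v,b}$ with $b=\sum_k\pi_kb_k$ and $v=\sum_k\pi_k\theta_kb_k$. Define $\bar p$ by averaging the density over $\xi$. The random part of $\pi$ is $O(\varepsilon)$, which gives the stated properties of $q_{\omega,\xi}$.

The contribution of $\gamma_6(0,1-\gamma_8,\gamma_8)$ to $(v,b)$ does not depend on $\omega$, because $\zeta=1$ wherever $\gamma_8>0$. The weights $\pi^\circ$ matter only on slabs 1–6. There, (5.2) and the definition of $b_1$ give $E_\xi\sum_k\pi_k^\circ b_k=e_1$, and

$$\begin{aligned}
E_\xi\sum_k\pi_k^\circ\theta_kb_k&=\theta_1e_1+\varepsilon p_2b_2-\varepsilon p_3b_3\\
&=\varepsilon\{\omega+(1-2\omega)p_3\}e_1+\varepsilon(p_2-p_3)e_2\\
&=\varepsilon(1-\gamma_2+\gamma_4/2)\,e_1-\varepsilon(\gamma_4/2)\,e_2.
\end{aligned}$$

The last expression does not depend on $\omega$ and vanishes on slab 3. *Q.E.D.*

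Thus a single observation from the averaged model carries no information about $\omega$. The next lemma controls the information in the whole sample.

**LEMMA 5.** *Let $q$ and $q'$ be perturbations from Lemma 4, built from independent arrays $\xi,\xi'$ with parameters $(\varepsilon,h)$ and $(\varepsilon',h')$. Suppose they have the same $\bar p$ on a set $B\subset[0,1]^r$, and let*

$$I=\int_B\int\frac{qq'}{\bar p}\,d\nu\,dz.$$

*Then, with $C$ depending only on $r$,*

$$E(1+I)^{2n}\le\exp\big\{Cn^2\varepsilon^2\varepsilon'^2\min(h,h')^r\big\}.$$

Proof: Suppose $h\le h'$ and condition on $\xi'$. Then $E_\xi I=0$. At most $(3/h)^r$ of the variables $\xi_i$ affect $I$. Changing one of them alters $q$ only for $z$ in a cube of side $2h$, so it changes $I$ by at most $C\varepsilon\varepsilon'h^r$.

If a centered function $F$ of independent variables changes by at most $d_i$ when the $i$th variable changes, then $Ee^F\le\exp(\sum_id_i^2/8)$ (McDiarmid, 1989). Apply this to $F=2nI$. We have $1+I\ge0$, because $|q|/\bar p$ and $|q'|/\bar p$ are $O(\varepsilon_0)$ and we may take $\varepsilon_0$ small. Hence $(1+I)^{2n}\le e^{2nI}$, and the claim follows. *Q.E.D.*

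### 5.2 Minimax rates

For the rest of the paper, the moment function is (5.1), and the model consists of the distributions satisfying Assumptions 1–3 with $\Lambda\ge\Lambda_0$, $\delta\le\frac12$ and $\ell\le\frac19$. A confidence set is *valid* over a class if it contains $\Theta^*$ with probability at least $1-\alpha$ throughout that class.

**THEOREM 3.** *For each class below, every estimator has $\sup E\,d_H(\hat\Theta,\Theta^*)^2\ge c\varepsilon_n^2$, and every valid confidence set has $\sup E\,R(\hat C)^2\ge c\varepsilon_n^2$, for all large $n$. The constant $c>0$ depends only on $r$ and $\alpha$.*

*(a) For $K=3$ and weights in $\mathcal H(s,H)$, with $0<s\le s_2$ and $H\ge H_0$, one may take $\varepsilon_n=n^{-2s/(4s+r)}$.*

*(b) For $K=3$ and infinitely differentiable weights, one may take $\varepsilon_n=1$.*

*(c) For $K=1$, one may take $\varepsilon_n=n^{-1/2}$.*

Proof: Let $\mathbb P_\omega=E_\xi(P^{\omega,\xi})^{\otimes2n}$, and let $\bar P$ have density $\bar p$. Expanding the squared likelihood ratio and applying Lemma 5 with $B=[0,1]^r$ gives

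$$1+\chi^2(\mathbb P_\omega,\bar P^{\otimes2n})=E(1+I)^{2n}\le\exp(Cn^2\varepsilon^4h^r).$$

The reference law is the same for both hypotheses. There is therefore a constant $c_2\in(0,1]$ such that the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $(1-\alpha)/2$ whenever $n^2\varepsilon^4h^r\le c_2$.

The sets $\{0,1,-1\}$ and $\{\varepsilon,1,-1\}$ are at Hausdorff distance $\varepsilon$. Any estimate is at least $\varepsilon/2$ from one of them. The average of its risks under $\mathbb P_0$ and $\mathbb P_1$ is thus at least $\varepsilon^2/16$.

A valid confidence set contains $\varepsilon$ with $\mathbb P_1$-probability at least $1-\alpha$, and hence with $\mathbb P_0$-probability at least $(1-\alpha)/2$. On that event $R(\hat C)\ge\varepsilon$ under $\omega=0$.

For (a), take $h=(c_2/n^2)^{1/(4s+r)}$ and $\varepsilon=h^s$. Lemma 4 places all the distributions in the class. For (b), fix $\varepsilon=\varepsilon_0$ and take $h$ small enough.

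For (c), compare the one-type laws $P_{0,e_1}$ and $P_{\varepsilon e_1,e_1}$. Their chi-square divergence is $O(\varepsilon^2)$ per observation, so the same argument applies with $\varepsilon=c/\sqrt n$. *Q.E.D.*

Theorems 2 and 3 together establish the table in the introduction.

### 5.3 Leaves judged in isolation

A natural alternative to (2.1) tests each leaf on its own observations and reports a confidence set for the leaf if it passes. On a fixed partition, thresholding each leaf's GMM criterion is a rule of this kind. The final theorem shows that no such rule adapts at the minimax rate, whatever test it uses.

**THEOREM 4.** *Fix $0<s_1<s_2$ and $H\ge H_0$. Let $L$ be a nonrandom cube in slab 3, possibly depending on $n$. Let $\hat C_L$ be a possibly empty set computed only from the observations with $Z_i\in L$. Suppose that $\hat C_L$ is valid over the distributions with $K=1$.*

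*Then, for all large $n$, there are $s\in[s_1,s_2]$ and a distribution with $K=3$ and weights in $\mathcal H(s,H)$ under which*

$$E\,R(\hat C_L)^2\ge c\left(\frac{\sqrt{\log\log n}}{n}\right)^{4s/(4s+r)}.$$

*The constant $c>0$ depends only on $r$ and $\alpha$.*

Proof: Put $\mu=c_3\log\log n$ for a small constant $c_3\in(0,1]$, and define

$$h(s)=(\mu/n^2)^{1/(4s+r)},\qquad\varepsilon(s)=h(s)^s.$$

Then $n^2\varepsilon(s)^4h(s)^r=\mu$. As $s$ ranges over $[s_1,s_2]$, $\log h(s)$ covers an interval whose length is of order $\log n$. We can therefore choose $J\asymp\log n/\log\log n$ values of $s$ whose bandwidths differ pairwise by a factor of at least $(\log n)^{2/r}$. For two distinct choices,

$$n^2\varepsilon^2\varepsilon'^2\min(h,h')^r=\mu\left\{\frac{\min(h,h')}{\max(h,h')}\right\}^{r/2}\le\frac\mu{\log n}.$$

Replace every observation with $Z_i\notin L$ by a placeholder. Let $\mathbb P$ be the law of this censored sample when $s$ is drawn uniformly from the $J$ values and the data come from $P^{1,\xi}$ with parameters $(\varepsilon(s),h(s))$. Let $\mathbb Q$ be its law under the one-type model $P_{0,e_1}$ with uniform $Z$.

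By Lemma 4(ii), all $J$ constructions have the density of $P_{0,e_1}$ as their average density on $L$. The placeholder has the same probability under all of them. Lemma 5 with $B=L$ gives

$$1+\chi^2(\mathbb P,\mathbb Q)\le\frac{e^{C\mu}}J+e^{C\mu/\log n}.$$

The right side tends to one if $Cc_3\le\frac12$.

Validity gives $\mathbb Q(0\in\hat C_L)\ge1-\alpha$. It follows that $\mathbb P(0\in\hat C_L)\ge(1-\alpha)/2$ for large $n$. The same bound then holds under $P^{1,\xi}$ for some $s$ and $\xi$. Under that distribution $\Delta(0)=\varepsilon(s)$, so

$$E\,R(\hat C_L)^2\ge(1-\alpha)\,\varepsilon(s)^2/2.\qquad\textit{Q.E.D.}$$

The contribution of a single leaf to (2.2) satisfies the validity requirement of Theorem 4. By Theorem 2(b), it also avoids the iterated logarithm. It uses the other leaves only through the levels $j(L,L')$, so this use of outside information is what removes the cost.

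## 6 Conclusion

We have determined the cost of locating pure regions by the fit of a moment model, under Assumptions 1–3. With two types and continuous weights, the search leaves the parametric rate intact. A third type allows violations of the moment conditions to cancel, and the minimax rate becomes that of nonparametric specification testing. Comparing estimates across leaves attains this rate, for both estimation and inference, without knowing the smoothness of the weights.

Our results concern rates in fixed dimension. The procedure uses a fixed tree and known constants $\Lambda$, $\delta$ and $\ell$, and its critical value is conservative. We leave open practical calibration, shrinking pure regions, and whether a greedily grown tree can attain the same rates.
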